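\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lun}{\mathcal{L}^{\mathrm{un}}}
\newcommand{\Ladv}{\mathcal{L}^{\mathrm{adv}}}
\newcommand{\CE}{\tau_{\mathrm{CE}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Wass}{\mathcal{W}_1}
\newcommand{\tY}{\widetilde{Y}}

\title{Sharp Bounds for Robust Contrastive Learning:\\ From Global Divergence to Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
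\maketitle

\begin{abstract}
Adversarial contrastive learning attacks the positive example during pre-training, in the hope that a linear probe on the learned features will be robust. Tran et al.\ bound the robust loss of the probe by the adversarial InfoNCE loss plus $1/\tau+e^{1/\tau}$ times an $L^1$ divergence between benign and adversarial features, where $\tau$ is the temperature. We show that the divergence can be removed. For a linear probe with a bias, it can be replaced by an explicit function of the alignment of positive pairs. This function never exceeds $1/(4\tau)$, and it is the smallest possible for every number of classes, temperature and alignment. If the divergence is kept, its optimal coefficient lies between $1/(8\tau)$ and $1/(8\tau)+\log 2$. For probes without a bias, we also obtain a divergence-free bound, and we reduce the coefficient to $1/\tau$, the best possible multiple of $1/\tau$. The theory yields a sharpness-aware bound in which every term is empirical, and a robust probe in closed form.
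\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains a feature extractor to place an anchor near a positive example and far from negative ones, usually through the InfoNCE loss \cite{oord,simclr}. A second phase fits a linear probe on the frozen features. To make this probe withstand small input perturbations, robust CL methods use adversarial examples as positives in the first phase \cite{kim,ho,jiang}.

Explaining why this works is delicate, because the two phases face different adversaries. An attack on the positive only lowers its similarity to anchors of its own class. An attack on the probe can also raise its similarity to other classes, and the first-phase loss does not record this. Tran et al.\ \cite{tran} account for the mismatch with a global divergence $D_u$ between the benign and adversarial feature distributions, multiplied by $1/\tau+e^{1/\tau}$.

This price is high. The coefficient is about $9.4$ at $\tau=0.5$ and exceeds $22{,}000$ at $\tau=0.1$. Moreover, as we show, a continuous feature extractor that is nowhere locally constant always admits an attack for which $D_u$ takes its largest value, however small the attack radius. It is therefore natural to ask what the mismatch really costs. We answer this question in the model of \cite{tran}.

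Our contributions are the following.
\begin{itemize}
\item We bound the worst-case robust cross-entropy by the InfoNCE loss \textbf{with no divergence term} (Theorem~\ref{thm:main}). The remainder depends on the feature extractor only through the benign and adversarial alignments. For probes with a bias, it cannot be lowered at any value of its arguments.
\item We determine how much the divergence costs when it is kept. With a bias, $1/\tau+e^{1/\tau}$ can be replaced by $1/(8\tau)+\log2$, and by nothing below $1/(8\tau)$. Without a bias, which is the convention of \cite{tran}, it can be replaced by $1/\tau$, and $D_u$ by the smaller Wasserstein distance (Theorems~\ref{thm:div}--\ref{thm:lower}).
\item We derive a sharpness-aware bound whose right-hand side depends only on the training set and the parameters (Theorem~\ref{thm:sam}), and a robust probe that needs no adversarial training in the second phase (Proposition~\ref{prop:probe}).
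\end{itemize}

\section{Related work}

\subsection{Self-Supervised Learning}

\textbf{Theory of SSL.} Arora et al.\ \cite{arora} introduced the latent class model used here, along with the step that replaces features by class means through Jensen's inequality. The resulting gap between the benign contrastive and supervised losses was narrowed in \cite{bao} and closed asymptotically in \cite{chaos,overlap}; see \cite{disc} for general positive pairs. The split of InfoNCE into alignment and uniformity is due to \cite{wangisola}. Whiteley \cite{whiteley} showed that using $K$ negatives costs $O(1/k)$ with $k=K$, and used importance weights to avoid exponential dependence on $1/\tau$. Our Lemma~\ref{lem:neg} is an estimate of the same kind. We claim no novelty for the case without an adversary.

\textbf{Robust CL.} The closest work is \cite{tran}. To our knowledge, it gives the only previous bound on the robust probing loss in terms of InfoNCE with an attacked positive. Zou and Liu \cite{zou} study a different objective in which the \emph{anchor} is attacked, and \cite{wen,ghanooni} improve the dependence of adversarial generalization bounds on $K$. An attacked anchor is compared with the negatives directly, so Jensen's inequality applies and no distribution shift arises. Our lower bounds show that this argument has no counterpart for attacked positives. Nern et al.\ \cite{nern} control the robustness of a given probe through its weights and the sensitivity of the features. The Lipschitz step in our Theorem~\ref{thm:nobias} is in that spirit.

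\textbf{Tools.} We use the duality between log-loss minimization and maximum entropy \cite{berger,grunwald} and Selberg's inequality \cite{bombieri}. Our examples use the regular simplex, familiar as the optimal configuration for these losses \cite{graf}, and padding by orthogonal directions, a device that also appears in \cite{disc}. The new step is to turn the maximum-entropy solution of the probing game into a lower bound on the uniformity of the \emph{benign} features.

\subsection{Flat Minima}

Foret et al.\ \cite{foret} justified sharpness-aware minimization (SAM) by a PAC-Bayes argument. Tran et al.\ applied such an argument to the benign InfoNCE loss, leaving the adversarial loss and the divergences as population quantities. Once the divergence is gone, the argument of \cite{foret} covers the entire bound.

\section{Problem Formulation and Notions}

There are $M\ge2$ classes with probabilities $\pi_c>0$ and class-conditional distributions $p_c$ on $\R^d$. We write $p_{\mathrm{data}}=\sum_c\pi_cp_c$, $\pi_{\min}=\min_c\pi_c$, and $H(\pi)$ for the entropy of $\pi$. The feature extractor $f_\theta:\R^d\to\R^m$ is measurable and satisfies $\|f_\theta(x)\|_2\le1$. Logarithms are natural, and $t_+=\max\{t,0\}$.

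An attack $\ba\in\cA$ is a Markov kernel that sends $x$ to a point of the norm ball $B_\epsilon(x)$. Our results hold whether or not attacks may depend on the label, provided that both phases use the same convention. Let $q$ and $q^{\ba}$ be the distributions of the benign and attacked features.

\textbf{First phase.} Draw $y\sim\pi$, then $x,x^+\sim p_y$ independently, and apply $\ba$ to $x^+$ to obtain $x^{\ba}$. Draw $x_1^-,\dots,x_K^-\sim p_{\mathrm{data}}$ independently. Denote the features of $x,x^{\ba},x_k^-$ by $z,z^{\ba},z_k$. For $\tau,\beta>0$, the adversarial InfoNCE loss is
\begin{equation}
\Lun(\theta,\ba)=\E\left[-\log\frac{e^{z\cdot z^{\ba}/\tau}}{e^{z\cdot z^{\ba}/\tau}+\frac{\beta}{K}\sum_{k=1}^Ke^{z\cdot z_k/\tau}}\right].
\end{equation}
The usual choice is $\beta=K$. The identity attack gives the benign loss $\Lun(\theta)$. With class means $\mu_c=\E_{x\sim p_c}f_\theta(x)$, define the alignments
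\begin{equation}
\alpha_{\ba}=\E[z\cdot z^{\ba}]=\E[\mu_y\cdot z^{\ba}],\qquad
\alpha_0=\sum_c\pi_c\|\mu_c\|^2,\qquad
\alpha_*=\Big(\inf_{\ba\in\cA}\alpha_{\ba}\Big)_+ .
\end{equation}
Thus $\alpha_0$ is the mean similarity of a benign positive pair, $\alpha_*$ is its worst-case counterpart, and $0\le\alpha_*\le\alpha_0\le1$.

\textbf{Second phase.} Let $\CE(v,y)=\log\sum_ce^{(v_c-v_y)/\tau}$. The robust losses of the best probe with and without a bias are
\begin{equation}
\cR(\theta)=\inf_{W,b}\sup_{\ba\in\cA}\E\,\CE(Wz^{\ba}+b,y),\qquad
\cR_0(\theta)=\inf_{W}\sup_{\ba\in\cA}\E\,\CE(Wz^{\ba},y).
\end{equation}
Tran et al.\ consider $\Ladv(\theta,\bar\ba)=\inf_W\E[\CE(Wz^{\bar\ba_W},y)^{1/2}]$, where the attack $\bar\ba_W\in\cA$ may depend on the probe. Jensen's inequality gives
\begin{equation}\label{eq:sqrt}
\Ladv(\theta,\bar\ba)^2\le\cR_0(\theta)\qquad\text{for every }\bar\ba,
\end{equation}
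and likewise with $\cR$ if the probe has a bias. Upper bounds on $\cR_0$ and $\cR$ are therefore the stronger statements.

\textbf{Divergences and constants.} We write $D_u(P,Q)=\int|dP-dQ|\in[0,2]$, $D_v$ for the $\chi^2$-divergence, and $\Wass$ for the Euclidean $1$-Wasserstein distance. On the unit ball, $\Wass\le D_u$. Set
\begin{gather}
r_K(\Lambda)=\min\Big\{\frac1\tau\sqrt{\frac{\Lambda}{K}},\ \log\Big(1+\frac{(e^{1/\tau}-1)^2}{K}\Big)\Big\},\\
A=H(\pi)-\log\beta+r_K(2M),\qquad
A_0=\log\frac1{\pi_{\min}}-\log\beta+r_K\Big(\frac2{\pi_{\min}}\Big).
\end{gather}
For balanced classes, $A=A_0=\log(M/\beta)+r_K(2M)$.

\textbf{The previous bound.} Theorem 4.7 of \cite{tran} states that
\begin{equation}\label{eq:old}
\Ladv(\theta,\bar\ba)^2\le\max_{\ba\in\cA}\Big\{\Lun(\theta,\ba)+\Big(\frac1\tau+e^{1/\tau}\Big)D_u(q^{\ba},q)\Big\}+A(K,\beta),
\end{equation}
and their Theorem 4.2 states that
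\begin{equation}\label{eq:old2}
\Ladv(\theta,\bar\ba)\le\big[\Lun(\theta)+A(K,\beta)\big]^{1/2}\Big[1+\max_{\ba\in\cA}D_v(q^{\ba},q)^{1/2}\Big].
\end{equation}
Their final Theorem 4.9 is a convex combination of the square root of \eqref{eq:old} and an empirical form of \eqref{eq:old2}. As stated there, $A(K,\beta)=-\log\beta+o(1)$. A term that counts the classes has to be added: for a constant feature extractor and balanced classes, $\Lun-\log\beta\to0$, whereas $(\Ladv)^2=\log M$ by Lemma~\ref{lem:sqrt}. In all comparisons we read \eqref{eq:old} and \eqref{eq:old2} with this term included.

\section{Proposed Framework}

\subsection{Theory Development}

All proofs are in the Appendix. Our remainder is expressed through the function
\begin{equation}
\Gamma_M(\gamma)=-\log\Big(\frac1M+\frac{M-1}{M}\,e^{-M\gamma/(M-1)}\Big).
\end{equation}
It is increasing and concave on $\R$, with $\Gamma_M(0)=0$ and $\Gamma_M'(0)=1$. It satisfies $\Gamma_M(\gamma)\le\min\{\gamma,\log M\}$, and $\Gamma_M(\gamma)\to\gamma$ as $M\to\infty$.

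The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every $\theta$, $\pi$, $K\ge1$ and $\tau,\beta,\epsilon>0$, the following hold.

i) In terms of the benign InfoNCE loss,
\begin{equation}\label{eq:main1}
\cR(\theta)\le\Lun(\theta)+\Gamma_M\Big(\frac{\alpha_0-\alpha_*^2}{\tau}\Big)+A.
\end{equation}

ii) In terms of the adversarial InfoNCE loss,
\begin{equation}\label{eq:main2}
\cR(\theta)\le\sup_{\ba\in\cA}\Lun(\theta,\ba)+\Gamma_M\Big(\frac{\alpha_*(1-\alpha_*)}{\tau}\Big)+A
\le\sup_{\ba\in\cA}\Lun(\theta,\ba)+\frac1{4\tau}+A.
\end{equation}

iii) Both $\Gamma_M$ terms are optimal. Given $M$, $\tau$, $\epsilon$, any values $0\le\alpha_*\le\alpha_0\le1$ and any $\eta>0$, there are a balanced problem and a unit-norm feature extractor with these alignments for which the two sides of \eqref{eq:main1} differ by at most $\eta$ for all large $K,\beta$. When $\alpha_0=\alpha_*$, the same holds for the first inequality of \eqref{eq:main2}. In these examples $\cR=\cR_0=\Ladv(\theta,\bar\ba)^2$ for a suitable $\bar\ba$.
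\end{theorem}

\begin{remark}
The InfoNCE loss rewards adversarial alignment through the term $-\alpha_*/\tau$. Theorem~\ref{thm:main} says that, with many classes, the part of this reward that is guaranteed to reach the probe is exactly $-\alpha_*^2/\tau$. The square appears because the proof passes from a class to an adversarial feature and back to a class, losing one factor $\alpha_*$ in each direction.
\end{remark}

The next proposition explains why it matters to remove the divergence.

\begin{proposition}\label{prop:degenerate}
i) Let $f_\theta$ be continuous, and let $\zeta$ be the probability over $x\sim p_{\mathrm{data}}$ that $f_\theta$ is not constant on $B_\epsilon(x)$. Then some attack has $D_u(q^{\ba},q)\ge2\zeta$. If $\zeta>0$, it also has $D_v(q^{\ba},q)=\infty$.

ii) Inequality \eqref{eq:old2} fails in general, even for two balanced classes and with $\log M$ added to $A(K,\beta)$.
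\end{proposition}

\begin{remark}
By ii), inequality \eqref{eq:old} is the part of the final bound of \cite{tran} to compare with, and \eqref{eq:main1} is a valid substitute for \eqref{eq:old2}. Take $M=10$ and $\tau=0.5$, so that guessing has loss $\log10\approx2.30$. For a continuous extractor with $\zeta=1$, the divergence term in \eqref{eq:old} reaches about $18.8$. The remainder in \eqref{eq:main2} is below $0.49$ for every extractor. If the benign features form a centered regular simplex and $\alpha_*=0.9$, then \eqref{eq:main1} gives $\cR\le1.06$ as $K,\beta\to\infty$.
\end{remark}

Alignments are expectations of bounded quantities, so they can be bounded from data. Let $\mathcal S$ consist of $N$ independent benign tuples $(x_i,x_i^+,x_{i1}^-,\dots,x_{iK}^-)$, let $\Lun_{\mathcal S}$ be the empirical benign loss, and put
\[
\hat\alpha_0(\theta)=\frac1N\sum_{i=1}^Nf_\theta(x_i)\cdot f_\theta(x_i^+),\qquad
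\hat\alpha_*(\theta)=\frac1N\sum_{i=1}^N\min_{x'\in B_\epsilon(x_i^+)}f_\theta(x_i)\cdot f_\theta(x').
\]

\begin{theorem}\label{thm:sam}
Let $f_\theta(x)$ be continuous in $(\theta,x)\in\R^T\times\R^d$. Fix $N\ge8$, $\rho>0$ and $\delta\in(0,1)$, and let $\sigma=\rho/(\sqrt T+\sqrt{\log N})$. With probability at least $1-\delta$, every $\theta$ satisfies
\begin{equation}\label{eq:sam}
\E_{\theta'\sim\mathcal N(\theta,\sigma^2I)}\cR(\theta')\le\max\Lun_{\mathcal S}+\Gamma_M\Big(\frac{\max\hat\alpha_0-(\min\hat\alpha_*)_+^2+6B}{\tau}\Big)+LB+A.
\end{equation}
Here the maxima and the minimum are over $\{\theta':\|\theta'-\theta\|\le\rho\}$, $L=2/\tau+\log(1+\beta)$, and
\[
B=\sqrt{\frac{J/2+2\log(J+1)+\log(6\sqrt N/\delta)}{2N}}+\frac1{\sqrt N},\qquad
J=1+T\log\Big(1+\frac{\|\theta\|^2}{T\sigma^2}\Big).
\]
\end{theorem}

\begin{remark}
If Gaussian noise on the parameters does not decrease $\cR$ on average, which is the type of condition assumed in \cite{foret}, then \eqref{eq:sam} bounds $\cR(\theta)$ itself. Up to logarithms, $B$ has the order $\sqrt{T/N}$ of \cite{foret}. The corresponding term in \cite{tran} has order $T/\sqrt N$.
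\end{remark}

A divergence is still informative when it happens to be small. We now keep the form of \eqref{eq:old} and reduce its coefficient.

\begin{theorem}\label{thm:div}
In the setting of Theorem~\ref{thm:main},
\begin{equation}
\cR(\theta)\le\sup_{\ba\in\cA}\Big\{\Lun(\theta,\ba)+\min\Big[\Big(\frac1{8\tau}+\log2\Big)D_u(q^{\ba},q),\ \frac1\tau\Wass(q^{\ba},q)\Big]\Big\}+A.
\end{equation}
\end{theorem}

The next theorem treats probes without a bias. By \eqref{eq:sqrt}, it applies to the very quantity bounded in \eqref{eq:old}.

\begin{theorem}\label{thm:nobias}
In the setting of Theorem~\ref{thm:main},
\begin{align}
\cR_0(\theta)&\le\sup_{\ba\in\cA}\Big\{\Lun(\theta,\ba)+\frac1\tau\Wass(q^{\ba},q)\Big\}+A_0,\label{eq:nb1}\\
\cR_0(\theta)&\le\sup_{\ba\in\cA}\Lun(\theta,\ba)+\frac{(1-\alpha_*)(1+2\alpha_*)}{\tau}+A_0.\label{eq:nb2}
\end{align}
\end{theorem}

To state the matching lower bounds, let $\kappa(\tau)$ be the infimum of all $\kappa\ge0$ such that
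\begin{equation}\label{eq:kappa}
\cR(\theta)\le\limsup_{K=\beta\to\infty}\Big[\sup_{\ba\in\cA}\big\{\Lun(\theta,\ba)+\kappa D_u(q^{\ba},q)\big\}+A\Big]
\end{equation}
for all balanced problems and all unit-norm feature extractors. Define $\kappa_0(\tau)$ in the same way with $\cR_0$.

\begin{theorem}\label{thm:lower}
For every $\tau>0$,
\begin{align}
\max\Big\{\frac1{8\tau},\frac{1-e^{-2/\tau}}2\Big\}&\le\kappa(\tau)\le\min\Big\{\frac1{8\tau}+\log2,\frac1\tau\Big\},\\
\max\Big\{\kappa(\tau),\frac12\log\frac{1+e^{1/\tau}}2\Big\}&\le\kappa_0(\tau)\le\frac1\tau.
\end{align}
Problems with two classes already force $\kappa(\tau)\ge\frac1{8\tau}-\frac12e^{-1/(2\tau)}$.
\end{theorem}

\begin{remark}
Our findings can be collected as follows.
\begin{itemize}
\item Robustness transfers between the phases without any control of a global divergence. The InfoNCE loss and the alignments suffice.
\item The optimal coefficient of $D_u$ satisfies $\kappa(\tau)\sim1/(8\tau)$ as $\tau\to0$, and $\kappa(\tau)\sim\kappa_0(\tau)\sim1/\tau$ as $\tau\to\infty$. Unlike $D_u$, the Wasserstein term is $O(\epsilon)$ for a Lipschitz extractor.
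\item The bias is necessary for the constant $1/8$, since $\kappa_0(\tau)\ge\frac1{2\tau}-\frac12\log2$. At low temperature, our bounds determine $\kappa_0$ only up to a factor $2+o(1)$.
\end{itemize}
\end{remark}

\subsection{Practical Method}

For the first phase, Theorem~\ref{thm:sam} suggests applying SAM to
\[
\Lun_{\mathcal S}(\theta)+\Gamma_M\Big(\frac{\hat\alpha_0(\theta)-\hat\alpha_*(\theta)_+^2}{\tau}\Big).
\]
This objective needs no discriminator, and its inner attack involves no negatives. If $M$ is unknown, $\Gamma_M(\gamma)$ can be replaced by its upper bound $\gamma$. We have not tested the objective experimentally. Note also that a heuristic attack may overestimate $\hat\alpha_*$, so a certificate requires a verified lower bound on the inner minima.

For the second phase, the bound with $\gamma$ in place of $\Gamma_M(\gamma)$ is achieved by an explicit probe. Define
\begin{equation}\label{eq:g}
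g(v)=\log\sum_c\pi_ce^{\mu_c\cdot v/\tau},\qquad v\in\R^m.
\end{equation}

\begin{proposition}\label{prop:probe}
The probe with rows $W_c=2\alpha_*\mu_c$ and biases $b_c=\tau(\log\pi_c-g(\mu_c))$ satisfies
\[
\sup_{\ba\in\cA}\E\,\CE(Wz^{\ba}+b,y)\le\Lun(\theta)+\frac{\alpha_0-\alpha_*^2}{\tau}+A_0.
\]
\end{proposition}

This probe is determined by the class probabilities, the benign class means and the single number $\alpha_*$.

\section{Conclusion}

We have determined the worst-case cost of transferring robustness from InfoNCE with attacked positives to a linear probe with a bias. It is an explicit function of the alignments, and no global divergence is needed. When the divergence is used, its optimal coefficient is of order $1/\tau$ instead of $e^{1/\tau}$, with or without a bias. The exact constants for probes without a bias remain open. As in \cite{tran}, positive pairs are conditionally independent given the class, and positives generated by augmentation are not covered.

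\appendix

\section{Auxiliary Lemmas}

Let $q_c$ be the distribution of the benign features of class $c$, so that $q=\sum_c\pi_cq_c$. We write $I(\cdot\,;\cdot)$ for mutual information, and
\[
U=\E\log\frac1K\sum_{k=1}^Ke^{z\cdot z_k/\tau}
\]
for the uniformity term, which does not depend on the attack. We have
\[
\Lun(\theta,\ba)=\log\beta-\frac{\alpha_{\ba}}\tau+\E\log\Big(\frac1K\sum_ke^{z\cdot z_k/\tau}+\frac1\beta e^{z\cdot z^{\ba}/\tau}\Big).
\]
All inner products lie in $[-1,1]$, and so
\begin{equation}\label{eq:split}
0\le\Lun(\theta,\ba)-\Big(\log\beta+U-\frac{\alpha_{\ba}}\tau\Big)\le\frac{e^{2/\tau}}\beta.
\end{equation}
The definition of $\alpha_*$ then gives
\begin{equation}\label{eq:star}
\sup_{\ba}\Lun(\theta,\ba)\ge\log\beta+U-\frac{\alpha_*}\tau,\qquad\text{and}\qquad\alpha_*\alpha_{\ba}\ge\alpha_*^2\ \text{ for all }\ba.
\end{equation}

The first lemma is a finite-sample form of the Gibbs variational inequality.

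\begin{lemma}\label{lem:neg}
Let $P,Q$ be probability measures with $w=dQ/dP\le\Lambda$, let $|\varphi|\le1/\tau$, and let $\xi_1,\dots,\xi_K\sim P$ be independent. Then
\[
\E\log\frac1K\sum_ke^{\varphi(\xi_k)}\ge\E_Q\varphi-\KL(Q\|P)-r_K(\Lambda).
\]
\end{lemma}

\begin{proof}
Put $G=\E_Q\varphi-\KL(Q\|P)$, $\bar X=\frac1K\sum_ke^{\varphi(\xi_k)}$ and $\bar w=\frac1K\sum_kw(\xi_k)$. The log-sum inequality gives
\[
\bar w\log\bar X\ge\bar w\log\bar w+\frac1K\sum_kw(\xi_k)\big(\varphi(\xi_k)-\log w(\xi_k)\big).
\]
Since $\E\bar w=1$, we have $\E[\bar w\log\bar w]\ge0$, and hence $\E[\bar w\log\bar X]\ge G$. Also $|\log\bar X|\le1/\tau$ and $\E|\bar w-1|\le(\E_Pw^2/K)^{1/2}\le(\Lambda/K)^{1/2}$. Therefore $\E\log\bar X\ge G-\tau^{-1}(\Lambda/K)^{1/2}$.

For the other bound, let $\nu=\E\bar X$ and $x_\pm=e^{\pm1/\tau}$. Jensen's inequality gives $G\le\log\nu$. From $\E_P[(x_+-e^\varphi)(e^\varphi-x_-)]\ge0$ we get
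\[
\mathrm{Var}_P(e^\varphi)\le(x_+-\nu)(\nu-x_-)\le\nu(\sqrt{x_+}-\sqrt{x_-})^2.
\]
Consequently
\[
\E\frac{\nu}{\bar X}=1+\E\frac{(\bar X-\nu)^2}{\nu\bar X}\le1+\frac{(\sqrt{x_+}-\sqrt{x_-})^2}{Kx_-}=1+\frac{(e^{1/\tau}-1)^2}K.
\]
The claim follows from $\log\nu-\E\log\bar X\le\log\E[\nu/\bar X]$.
\end{proof}

\begin{lemma}\label{lem:unif}
i) Let $(\tY,V)$ be any random pair with $\tY\sim\pi$ and with the law of $V$ satisfying $P_V\le2q$. Then
\[
U+r_K(2M)\ge\frac1\tau\E[\mu_{\tY}\cdot V]-I(\tY;V)-\KL(P_V\|q).
\]
ii) The function $g$ of \eqref{eq:g} satisfies $\E_qg\le U+r_K(1/\pi_{\min})$.
\end{lemma}

\begin{proof}
i) The integrand of $U$ is convex in the anchor $z$. Conditioning on its class gives $U\ge\sum_c\pi_c\E\log\frac1K\sum_ke^{\mu_c\cdot z_k/\tau}$. Let $Q_c$ be the law of $V$ given $\tY=c$, so that $dQ_c/dq\le2/\pi_c$. Apply Lemma~\ref{lem:neg} with $P=q$, $Q=Q_c$ and $\varphi(v)=\mu_c\cdot v/\tau$, and average over $c$. We have $\sum_c\pi_c\KL(Q_c\|q)=I(\tY;V)+\KL(P_V\|q)$. Finally, $\sum_c\pi_cr_K(2/\pi_c)\le r_K(2M)$ because $r_K$ is concave.

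ii) The integrand of $U$ is also convex in $(z_1,\dots,z_K)$. Conditioning on their classes $c_k$ gives $U\ge\E\log\frac1K\sum_ke^{z\cdot\mu_{c_k}/\tau}$. For fixed $z$, apply Lemma~\ref{lem:neg} with $P=\pi$, $\varphi(c)=z\cdot\mu_c/\tau$ and $Q(c)\propto\pi_ce^{\varphi(c)}$. For this choice $\E_Q\varphi-\KL(Q\|P)=g(z)$ and $dQ/dP\le1/\pi_{\min}$.
\end{proof}

The next lemma replaces the true label by an artificial one. The new label keeps the class probabilities and the alignment, and its conditional entropy accounts for the whole loss of the best \emph{linear} probe.

\begin{lemma}\label{lem:relabel}
For every $\eta>0$ there are an attack $\ba\in\cA$ and a random pair $(\tY,Z)$ with $\tY\sim\pi$ and $Z\sim q^{\ba}$ such that
\[
I(\tY;Z)\le H(\pi)-\cR(\theta)+\eta,\qquad\E[\mu_{\tY}\cdot Z]\ge\alpha_{\ba}-\eta.
\]
\end{lemma}

\begin{proof}
For $t\in\R$ and $u\in\R^M$, the probe $W_c=\tau t\mu_c$, $b=\tau u$ has loss
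\[
\ell_{\ba}(t,u)=\E\log\sum_ce^{t\mu_c\cdot z^{\ba}+u_c}-t\alpha_{\ba}-\sum_c\pi_cu_c\ \ge0
\]
under the attack $\ba$. Fix $\lambda>0$ and let $F_{\ba}=\ell_{\ba}+\lambda t^2$. Adding a constant to all coordinates of $u$ changes nothing, so normalize $u_M=0$. Then
\[
F_{\ba}(0,0)=\log M,\qquad F_{\ba}(t,u)\ge\pi_{\min}\|u\|_\infty-2|t|+\lambda t^2.
\]
Hence one compact convex set $\Omega$ contains a global minimizer of every $F_{\ba}$.

We use the minimax theorem in the following form \cite{fan}. If $\Omega$ is compact and convex, $\cA$ is convex, and $F$ is continuous and convex on $\Omega$ and affine on $\cA$, then $\min_\Omega\sup_{\cA}F=\sup_{\cA}\min_\Omega F$. The hypotheses hold here, and the left-hand side is at least $\cR(\theta)$. So some attack $\ba$ has $\min F_{\ba}\ge\cR(\theta)-\lambda$.

Let $(t,u)$ be a global minimizer of this $F_{\ba}$. Draw $Z\sim q^{\ba}$, and draw $\tY$ with $\PP(\tY=c\mid Z)\propto e^{t\mu_c\cdot Z+u_c}$. The derivatives of $F_{\ba}$ in $u$ and $t$ vanish, which gives
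\[
\PP(\tY=c)=\pi_c,\qquad\E[\mu_{\tY}\cdot Z]=\alpha_{\ba}-2\lambda t.
\]
It follows that
\[
H(\tY\mid Z)=\E\log\sum_ce^{t\mu_c\cdot Z+u_c}-t\,\E[\mu_{\tY}\cdot Z]-\E u_{\tY}=\ell_{\ba}(t,u)+2\lambda t^2\ge\cR(\theta)-\lambda.
\]
Finally, $\lambda t^2\le\log M$ implies $|2\lambda t|\le2\sqrt{\lambda\log M}$. Take $\lambda$ small enough.
\end{proof}

\begin{lemma}\label{lem:channel}
Let $s\in[0,1)$ and let $Y$ have distribution $p$ on $\{1,\dots,M\}$. Let $Y'$ equal $Y$ with probability $s$, and be an independent draw from $p$ otherwise. Then $I(Y;Y')\le C_M(s)$, where $C_M(s)$ is the Kullback--Leibler divergence of $\big(s+\frac{1-s}M,\frac{1-s}M,\dots,\frac{1-s}M\big)$ from the uniform distribution.
\end{lemma}

\begin{proof}
Let $k=s/(1-s)$ and $\psi(x)=x(k+x)\log(1+k/x)$, extended continuously by $\psi(0)=0$. Since $\PP(Y'=c'\mid Y=c)=(1-s)(k\mathbf 1_{c=c'}+p_{c'})$, we have
\[
I(Y;Y')=\log(1-s)+(1-s)\sum_c\psi(p_c).
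\]
With $r=1+k/x\ge1$, differentiation gives $\psi''(x)=2\log r-(r-1/r)\le0$. The sum is therefore largest for uniform $p$, where $I(Y;Y')=C_M(s)$.
\end{proof}

\section{Proofs of the Upper Bounds}

In the next two proofs, $\ba$ and $(\tY,Z)$ are given by Lemma~\ref{lem:relabel}. We write $p(\cdot\mid Z)$ for the conditional law of $\tY$, and $h=\E[\mu_{\tY}\mid Z]$. Thus $\E[h\cdot Z]\ge\alpha_{\ba}-\eta$.

\subsection{Proof of Theorem~\ref{thm:main}, parts i) and ii)}

If $\alpha_*>\eta$, then $\E[h\cdot Z]\ge\alpha_*-\eta>0$. Since $\|Z\|\le1$, the Cauchy--Schwarz inequality shows that in all cases
\[
\E\|h\|^2\ge(\alpha_*-\eta)_+^2.
\]
Fix $s\in[0,1)$. Let $Y'=\tY$ with probability $s$, and otherwise draw $Y'$ afresh from $p(\cdot\mid Z)$. Then draw $V\sim q_{Y'}$. In either case $Y'$ has conditional law $p(\cdot\mid Z)$ given $Z$, so $Y'\sim\pi$ and $V\sim q$. Moreover,
\[
\E[\mu_{\tY}\cdot V]=\E[\mu_{\tY}\cdot\mu_{Y'}]=s\alpha_0+(1-s)\E\|h\|^2.
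\]
By data processing, the chain rule, and Lemma~\ref{lem:channel} applied conditionally on $Z$,
\[
I(\tY;V)\le I(\tY;Z)+I(\tY;Y'\mid Z)\le H(\pi)-\cR(\theta)+\eta+C_M(s).
\]
Insert these estimates into Lemma~\ref{lem:unif} i) and let $\eta\to0$. With $\gamma=(\alpha_0-\alpha_*^2)/\tau\ge0$, we obtain
\begin{equation}\label{eq:s}
\cR(\theta)\le H(\pi)+U+r_K(2M)-\frac{\alpha_0}\tau+\gamma-\big(s\gamma-C_M(s)\big).
\end{equation}
Consider the vector $v=\big(\gamma,-\frac\gamma{M-1},\dots,-\frac\gamma{M-1}\big)\in\R^M$. Its mean under the distribution $\big(s+\frac{1-s}M,\frac{1-s}M,\dots,\frac{1-s}M\big)$ is $s\gamma$. As $\gamma\ge0$, we can choose $s\in[0,1)$ so that this distribution is proportional to $(e^{v_c})_c$. Then
\[
s\gamma-C_M(s)=\log\frac1M\sum_ce^{v_c}=\gamma-\Gamma_M(\gamma),
\]
and \eqref{eq:s} becomes
\begin{equation}\label{eq:core}
\cR(\theta)\le\log\beta+U-\frac{\alpha_0}\tau+\Gamma_M(\gamma)+A.
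\end{equation}
Part i) follows from \eqref{eq:split} for the identity attack.

For ii), $\Gamma_M$ is $1$-Lipschitz on $[0,\infty)$, so
\[
\Gamma_M(\gamma)\le\Gamma_M\Big(\frac{\alpha_*(1-\alpha_*)}\tau\Big)+\frac{\alpha_0-\alpha_*}\tau.
\]
Substitute this into \eqref{eq:core} and use \eqref{eq:star}. The last inequality in \eqref{eq:main2} follows from $\alpha_*(1-\alpha_*)\le1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:div}}

Suppose that $V$ is conditionally independent of $\tY$ given $Z$, and that $P_V\le2q$. Then $I(\tY;V)\le I(\tY;Z)$ and $\E[\mu_{\tY}\cdot V]=\E[h\cdot V]$. Lemma~\ref{lem:unif} i), Lemma~\ref{lem:relabel} and \eqref{eq:split} give
\begin{equation}\label{eq:V}
\cR(\theta)\le\Lun(\theta,\ba)+A+\frac1\tau\E[h\cdot(Z-V)]+\KL(P_V\|q)+\eta\Big(1+\frac1\tau\Big).
\end{equation}
We make two choices of $V$.

First, let $(Z,V)$ be an optimal coupling for $\Wass(q^{\ba},q)$. The $\KL$ term vanishes, and $\E[h\cdot(Z-V)]\le\Wass(q^{\ba},q)$ because $\|h\|\le1$.

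Second, let $q\wedge q^{\ba}$ be the largest measure dominated by both $q$ and $q^{\ba}$. Given $Z$, generate an event $E$ and a label $Y'\sim p(\cdot\mid Z)$, independently of each other and of $\tY$, with
\[
\PP(E\mid Z)=1-\frac{d(q\wedge q^{\ba})}{dq^{\ba}}(Z).
\]
Then $\PP(E)=\frac12D_u(q^{\ba},q)$. Outside $E$ set $V=Z$, and on $E$ draw $V\sim q_{Y'}$. Given $Z$ and the event $E$, the mean of $V$ is $h$. Therefore
\[
\E[h\cdot(Z-V)]=\E\big[(h\cdot Z-\|h\|^2)\mathbf 1_E\big]\le\E\big[(\|h\|-\|h\|^2)\mathbf 1_E\big]\le\frac{\PP(E)}4=\frac{D_u(q^{\ba},q)}8.
\]
The law of $V$ is $q\wedge q^{\ba}+\omega$, where $\omega=\sum_c\PP(E,Y'=c)\,q_c$. Since $Y'\sim\pi$, we have $\omega\le q$. So $w=d\omega/dq$ lies in $[0,1]$ and has integral $\PP(E)$, and $dP_V/dq\le1+w\le2$. Using $(1+w)\log(1+w)\le2w\log2$ on $[0,1]$, we get
\[
\KL(P_V\|q)\le\int(1+w)\log(1+w)\,dq\le2\,\PP(E)\log2=D_u(q^{\ba},q)\log2.
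\]

Both choices concern the same attack $\ba$. Use the better one in \eqref{eq:V}, bound the result by its supremum over $\cA$, and let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:nobias}}

The gradient of $g$ is a convex combination of the vectors $\mu_c/\tau$, so $g$ is $(1/\tau)$-Lipschitz. The probe $W_c=t\mu_c$ satisfies
\begin{equation}\label{eq:t}
\E\,\CE(Wz^{\ba},y)\le\log\frac1{\pi_{\min}}+\E g(tz^{\ba})-\frac{t\alpha_{\ba}}\tau.
\end{equation}
For $t=1$ we have $\E g(z^{\ba})\le\E_qg+\Wass(q^{\ba},q)/\tau$. Lemma~\ref{lem:unif} ii) and \eqref{eq:split} then give \eqref{eq:nb1}.

For $t=2\alpha_*$, compare $tz^{\ba}$ with the anchor $z\sim q$. By \eqref{eq:star},
\[
\E\|tz^{\ba}-z\|^2\le4\alpha_*^2-4\alpha_*\alpha_{\ba}+1\le1.
\]
Hence, for every attack, the right-hand side of \eqref{eq:t} is at most $\log(1/\pi_{\min})+\E_qg+(1-2\alpha_*^2)/\tau$. Now Lemma~\ref{lem:unif} ii), \eqref{eq:star} and the identity $1+\alpha_*-2\alpha_*^2=(1-\alpha_*)(1+2\alpha_*)$ give \eqref{eq:nb2}. \qed

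\subsection{Proof of Theorem~\ref{thm:sam}}

We use Maurer's PAC-Bayes theorem \cite{maurer} together with Pinsker's inequality. For a loss in $[0,1]$, a fixed prior $P$ and $N\ge8$, the following holds with probability at least $1-\delta'$. For every posterior $Q$, the $Q$-averages of the population and empirical losses differ by at most
\[
\sqrt{\frac{\KL(Q\|P)+\log(2\sqrt N/\delta')}{2N}}.
\]
As in \cite{foret}, we use a grid of prior variances. Let $P=\sum_{j\ge1}\frac{P_j}{j(j+1)}$ with $P_j=\mathcal N(0,\sigma^2e^{j/T}I)$, and let $Q=\mathcal N(\theta,\sigma^2I)$. Put $r=1+\|\theta\|^2/(T\sigma^2)$ and $j=\lfloor J\rfloor\ge T\log r$. Then
\[
\KL(Q\|P)\le\frac T2\Big(re^{-j/T}-1+\frac jT\Big)+\log\big(j(j+1)\big)\le\frac J2+2\log(J+1).
\]
Gaussian concentration gives $Q(\|\theta'-\theta\|>\rho)\le e^{-(\log N)/2}=N^{-1/2}$. So, with $\delta'=\delta/3$, the $Q$-average of the population loss exceeds the maximum of the empirical loss over the $\rho$-ball by at most $B$.

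Apply this, after rescaling, to the InfoNCE loss, which lies in $[0,L]$, and to the summands of $\hat\alpha_0$ and $-\hat\alpha_*$, which lie in $[-1,1]$. For each parameter value, the expectation of $\hat\alpha_*$ is at most every $\alpha_{\ba}$, and hence at most $\alpha_*$. With probability at least $1-\delta$ we thus have, for all $\theta$,
\[
\E_Q\Lun\le\max\Lun_{\mathcal S}+LB,\qquad\E_Q\alpha_0\le\max\hat\alpha_0+2B,\qquad\E_Q\alpha_*\ge\min\hat\alpha_*-2B.
\]
The map $x\mapsto x_+^2$ is convex, nondecreasing and $2$-Lipschitz on $(-\infty,1]$, so $\E_Q\alpha_*^2\ge(\min\hat\alpha_*)_+^2-4B$. Average \eqref{eq:main1} over $Q$, and use that $\Gamma_M$ is concave and increasing. \qed

\subsection{Proof of Proposition~\ref{prop:probe}}

The kernel $k(v,v')=e^{v\cdot v'/\tau}$ is positive and positive semidefinite. Write $k(v,v')=\langle\Phi(v),\Phi(v')\rangle$ and $d_c=\sum_{c'}\pi_{c'}k(\mu_c,\mu_{c'})=e^{g(\mu_c)}$. We claim that for every $v$,
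\begin{equation}\label{eq:selberg}
S:=\sum_c\pi_c\frac{k(\mu_c,v)^2}{d_c}\le k(v,v).
\end{equation}
This is a weighted form of Selberg's inequality \cite{bombieri}, and the usual proof applies. Let $t_c=k(\mu_c,v)/d_c$ and $\Psi=\sum_c\pi_ct_c\Phi(\mu_c)$. Then $S=\langle\Psi,\Phi(v)\rangle$. The bound $t_ct_{c'}\le(t_c^2+t_{c'}^2)/2$ gives $\|\Psi\|^2\le\sum_c\pi_ct_c^2d_c=S$. Hence $S^2\le S\,k(v,v)$, which proves the claim.

For $v=\alpha_*z^{\ba}$, the sum $S$ is the softmax normalizer of the probe. By \eqref{eq:selberg} it is at most $e^{\alpha_*^2/\tau}$, wherever the attack moves the feature. Therefore
\[
\CE(Wz^{\ba}+b,y)\le\frac{\alpha_*^2-2\alpha_*\mu_y\cdot z^{\ba}}\tau-\log\pi_y+g(\mu_y).
\]
By \eqref{eq:star} and the convexity of $g$, the expectation is at most $H(\pi)+\E_qg-\alpha_*^2/\tau$. Conclude with Lemma~\ref{lem:unif} ii), \eqref{eq:split} and $H(\pi)\le\log(1/\pi_{\min})$. \qed

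\section{Proofs of the Lower Bounds}

\subsection{A common construction}

Take balanced classes and prescribe means $\mu_c$ in the unit ball. The benign feature of class $c$ is the unit vector $\mu_c+(1-\|\mu_c\|^2)^{1/2}\xi$, where $\xi$ is uniform on the $2n$ signed basis vectors of $n$ additional coordinates. Independently of $\xi$, a prescribed fraction of each class is \emph{movable}: an attack may keep its feature or replace it by a prescribed unit vector. No other change is possible.

To realize this, note that there are finitely many triples (class, benign feature, alternative feature), where the two features coincide for points that are not movable. Spread the mass of each triple uniformly on its own ball of radius $\epsilon/4$ in $\R^d$, with centers more than $4\epsilon$ apart. Let $f_\theta$ equal the benign feature on this ball, the alternative feature on the rest of the concentric ball of radius $2\epsilon$, and a fixed unit vector elsewhere. Translation by a fixed vector of norm $\epsilon$ moves every movable point. We call this the \emph{full attack}.

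Two independent copies of $\xi$ are orthogonal with probability $1-1/n$. Jensen's inequality over the negatives therefore gives $U\le\frac1M\sum_cg(\mu_c)+e^{1/\tau}/n$. By \eqref{eq:split}, every attack satisfies
\begin{equation}\label{eq:ex}
\Lun(\theta,\ba)+A\le\cE+\frac{\alpha_0-\alpha_{\ba}}\tau+\frac{e^{1/\tau}}n+\frac{e^{2/\tau}}\beta+r_K(2M),\qquad
\cE:=\frac1M\sum_c\log\sum_{c'}e^{\mu_c\cdot(\mu_{c'}-\mu_c)/\tau}.
\end{equation}
The last three terms of the inequality vanish as $n,\beta,K\to\infty$.

\begin{lemma}\label{lem:sqrt}
If the classes are balanced and an attack $\bar\ba$ makes the feature constant, then $\cR=\cR_0=\Ladv(\theta,\bar\ba)^2=\log M$.
\end{lemma}

\begin{proof}
The zero probe gives the upper bounds. Under $\bar\ba$, any probe predicts one fixed distribution $p$. By Jensen's inequality, it suffices to show that $\sum_c\sqrt{\log(1/p_c)}$ is smallest for uniform $p$. This sum diverges at the boundary of the simplex, so it has an interior minimizer. There, the Lagrange condition says that $\chi(p_c)=p_c^2\log(1/p_c)$ does not depend on $c$. The function $\chi$ is strictly increasing on $(0,e^{-1/2}]$. So either $p$ is uniform, or some coordinate, say $p_1$, exceeds $e^{-1/2}$. In the second case $\chi(p_1)>(1-p_1)/e\ge p_2/e\ge\chi(p_2)$, a contradiction.
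\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, part iii)}\label{app:simplex}

Let $v_1,\dots,v_M$ be unit vectors with pairwise inner products $-1/(M-1)$, and let $\mathbf e$ be a unit vector orthogonal to them. Put
\[
\mu_c=\alpha_*\mathbf e+(\alpha_0-\alpha_*^2)^{1/2}v_c,
\]
and make every point movable to $\mathbf e$. The inner product of $\mu_c$ with a benign feature of class $c$ is $\alpha_0$, and $\mu_c\cdot\mathbf e=\alpha_*\le\alpha_0$. So the alignments have the prescribed values.

By Lemma~\ref{lem:sqrt}, $\cR=\cR_0=(\Ladv)^2=\log M$. With $\gamma=(\alpha_0-\alpha_*^2)/\tau$,
\[
\cE=\log\big(1+(M-1)e^{-M\gamma/(M-1)}\big)=\log M-\Gamma_M(\gamma).
\]
By \eqref{eq:ex}, the right-hand side of \eqref{eq:main1} is at most $\log M+\eta$ for large $n,K,\beta$. If $\alpha_0=\alpha_*$, then $\alpha_{\ba}=\alpha_0$ for every attack, and the same estimate applies to the middle expression of \eqref{eq:main2}. \qed

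\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bounds follow from Theorem~\ref{thm:div}, \eqref{eq:nb1} and $\Wass\le D_u$. Also $\kappa_0\ge\kappa$, because $\cR_0\ge\cR$.

For the lower bounds, consider an instance of the construction with total movable mass $\zeta$. Then $D_u(q^{\ba},q)\le2\zeta$ for all attacks. Suppose that $\alpha_0-\alpha_{\ba}\le\Delta$ for all attacks and that $\cR\ge R$, with $\Delta$ and $R$ independent of $n$. Combining \eqref{eq:kappa} with \eqref{eq:ex} and letting $n\to\infty$ gives
\begin{equation}\label{eq:test}
2\zeta\,\kappa(\tau)\ge R-\cE-\Delta/\tau.
\end{equation}
The same holds for $\kappa_0$ if $\cR_0\ge R$. Below, $\mathbf e$ is a unit vector and $\ell(t)=\log(1+e^{-t})$.

\textbf{The bound $1/(8\tau)$.} Use the example of Appendix~\ref{app:simplex} with $\alpha_0=\alpha_*=1/2$. Here $\zeta=1$ and $\Delta=0$, so $2\kappa(\tau)\ge\Gamma_M(1/(4\tau))$. Let $M\to\infty$.

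\textbf{The bound $(1-e^{-2/\tau})/2$.} Let $\mu_1=-\mathbf e$ and $\mu_c=\mathbf e$ for $c\ge2$, and make class $1$ movable to $\mathbf e$. Then $\zeta=1/M$, $\Delta=2/M$, and $R=\log M$ by Lemma~\ref{lem:sqrt}. With $x=e^{-2/\tau}$ and $M\to\infty$,
\[
\cE=\frac{M-1}M\log(M-1+x)+\frac1M\log\big(1+(M-1)x\big)=\log M-\frac{1-x}M-\frac2{M\tau}+O(M^{-2}).
\]
So \eqref{eq:test} gives $2\kappa(\tau)\ge1-x$ in the limit.

\textbf{Two classes.} Let $\mu_\pm=\pm\mathbf e/2$, and make a fraction $\zeta$ of class $\pm$ movable to $\mp\mathbf e$. Then $\cE=\ell(1/(2\tau))$ and $\Delta=3\zeta/4$. Write the difference of the two scaled logits of a probe as $w\cdot z+u$, and put $t=w\cdot\mathbf e$. By Jensen's inequality over $\xi$ and over the sign of the class, its loss under the full attack is at least
\[
\phi(t)=(1-\zeta)\ell(t/2)+\zeta\ell(-t).
\]
The derivative $\phi'(1/\tau)$ is negative for $\zeta=0$ and positive for $\zeta=1$. Choose $\zeta\in(0,1)$ so that it vanishes. As $\phi$ is convex, we may take $R=\phi(1/\tau)$. Then \eqref{eq:test} gives
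\[
2\kappa(\tau)\ge\ell\Big(-\frac1\tau\Big)-\ell\Big(\frac1{2\tau}\Big)-\frac3{4\tau}\ge\frac1{4\tau}-e^{-1/(2\tau)}.
\]

\textbf{No bias.} Let $M=2$, $\mu_1=\mathbf e$ and $\mu_2=0$. Make a part of class $2$ with total mass $\zeta=\frac12e^{-1/\tau}$ movable to $\mathbf e$. Then $\Delta=0$ and $\cE=\frac12\ell(1/\tau)+\frac12\log2$. By Jensen's inequality over $\xi$, a probe without a bias has loss at least
\[
\phi(t)=\tfrac12\ell(t)+\big(\tfrac12-\zeta\big)\log2+\zeta\ell(-t)
\]
under the full attack. This convex function is stationary at $e^t=1/(2\zeta)$, that is, at $t=1/\tau$. With $R=\phi(1/\tau)$, inequality \eqref{eq:test} gives $2\kappa_0(\tau)\ge\ell(-1/\tau)-\log2=\log\frac{1+e^{1/\tau}}2$. \qed

\subsection{Proof of Proposition~\ref{prop:degenerate}}

i) The atoms of $q$ form a countable set. Let $G$ be the set of inputs whose feature is not an atom, and let $G_0$ be an enumerated countable dense subset of $G$.

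Suppose that $f_\theta$ is not constant on $B_\epsilon(x)$. By continuity, it is not constant on the interior of this ball. The image of the interior is connected and has at least two points, so it is uncountable. The interior therefore meets $G$, and hence $G_0$.

Let $\ba$ send $x$ to the first point of $G_0$ in the interior of $B_\epsilon(x)$ if there is one, and fix $x$ otherwise. This map is measurable. The countable set $F=f_\theta(G_0)$ has $q(F)=0$ and $q^{\ba}(F)\ge\zeta$. Both claims follow.

ii) In the common construction take $M=2$ and $\mu_\pm=\pm\mathbf e$, and make all of class $-$ movable to $\mathbf e$. Every $q^{\ba}$ is supported on $\{\pm\mathbf e\}$, where $q$ is uniform, so $D_v(q^{\ba},q)\le1$. Here $\cE=\ell(2/\tau)\le e^{-2/\tau}$. By \eqref{eq:ex}, the right-hand side of \eqref{eq:old2}, with $\log2$ added to $A(K,\beta)$, is at most $2e^{-1/\tau}+o(1)$ as $K,\beta\to\infty$. For the full attack, the left-hand side is $\sqrt{\log2}$ by Lemma~\ref{lem:sqrt}. At $\tau=1/2$ we have $2e^{-1/\tau}<0.28$, whereas $\sqrt{\log2}>0.83$. \qed

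\end{document}
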